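\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\w}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Tq}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Lb}{\overline{\Lambda}}

\title{Minimax drift estimation for leaky diffusions\\ with Hawkes jumps and a hidden input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
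\maketitle

\begin{abstract}
A scalar diffusion with unit diffusion coefficient jumps by a constant $a$ at the events of a stationary Hawkes process. It also receives an unobserved input. The input is independent of the Brownian motion, has bounded fourth moments, and has mean-square regularity $\gamma$ at fixed times and at jump times. Its law, including its dependence on the jumps, is otherwise unknown. The drift has H\"older regularity $s\ge5$ and is affine and decreasing on each side of a compact interval. We find the minimax rate, in probability, for estimating the drift in $\mathbb L^2$ up to an additive constant, from one continuous record of length $T$, with $s$ and $\gamma$ known. If $a\neq0$, the rate is $T^{-s/(2s+1)}+T^{-\gamma/(2\gamma+1)}$ for every $\gamma>0$. If $a=0$, it is $T^{-s/(2s+1)}+T^{-(2\gamma-1)/(4\gamma+1)}$ for $\gamma>1/2$, and no estimator is consistent over the class for $\gamma\le1/2$. Thus the jumps strictly improve the rate whenever $\gamma<(3s+1)/2$.
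\end{abstract}

\noindent\textit{Keywords:} Nonparametric estimator. Minimax rate. Diffusion. Hawkes process. Hidden input.

\smallskip
\noindent\textbf{AMS Classification}: 62G05, 62M05, 60J60, 60G55.

\section{Introduction}

Dion and Lemler \cite{DL} describe the membrane potential of a neuron by a diffusion that jumps when the surrounding neurons spike. They estimate its drift at the classical nonparametric rate. In their model, every neuron that acts on the potential is recorded. This paper asks what can be learned when part of the network is not. We study the equation
\begin{equation}\label{eq:model}
dX_t=\big(b(X_t)+I_t\big)\,dt+dW_t+a(X_{t^-})\,dN_t,\qquad N=\sum_{j=1}^M N^{(j)},
\end{equation}
where $N^{(1)},\dots,N^{(M)}$ are the recorded spike trains and $I$ is an unobserved input. The Brownian motion $W$ is independent of $(X_0,I,N)$. The aim is to estimate $b$ from $(X,N)$ on $[0,T]$, without a model for $I$.

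\subsection{Motivation}

A cortical neuron has thousands of presynaptic partners, and an experiment records few of them. The current sent by the others is correlated in time. It is also correlated with the recorded spikes, since all the neurons belong to one network. It cannot be absorbed into $W$.

Ignoring this current is not harmless. Take $a=0$, $b(x)=-x$, and a centered stationary Gaussian input. In the stationary regime, It\^o's formula gives $\E[X_t(b(X_t)+I_t)]=-1/2$. The regression of the increments on the state therefore has slope $-1/(2\operatorname{Var}X_t)$, which differs from $-1$ unless $I=0$. Least squares is inconsistent, however smooth the input is.

Two questions follow. How accurately can the dynamics of the neuron be separated from its input? And do the recorded spikes help? In \cite{DL} they are only a term to be subtracted.

\subsection{State of the art}

When there is no hidden input, the minimax rate for a drift of regularity $s$ is $T^{-s/(2s+1)}$. See \cite{H99,Dal,CGCR} for diffusions, \cite{Sch} for upper bounds with L\'evy jumps, and \cite{DL} for upper bounds with Hawkes jumps. Later work on the Hawkes model treats the volatility and the jump coefficient \cite{ADGL1}, and the stationary density \cite{ADGL2}.

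Comte and Marie \cite{CM} estimate a drift that involves a second, observed process. Pennig, Mogensen and Kilbertus \cite{PMK} allow a latent confounder in a stochastic differential equation and use an observed instrument. Here $N$ is not an instrument, because it may depend on $I$. Dieball et al.\ \cite{Die} study how correlated noise distorts drift estimates based on increments. To our knowledge, the minimax rates for a nonparametric drift under a hidden input of unknown law have not been determined.

We borrow three ideas from other settings. Differencing removes a smooth trend before an autoregression is fitted \cite{HVK}. A rough mean can imitate a change of variance, which gives lower bounds in variance estimation \cite{WBCL}. Comparing the two sides of a discontinuity removes a smooth confounder, as in regression discontinuity designs \cite{HTV}.

\subsection{Main contribution}

We assume that $b$ has H\"older regularity $s\ge5$. Outside $[-1,1]$ it is a pure leak, that is, affine on each side with unknown negative slopes. Inside, it need not be monotone. The input has bounded fourth moments and regularity $\gamma$ in the mean-square sense of Assumption~\ref{ass:input}. It need not be stationary, mixing, Markovian or bounded. A constant can be moved from $b$ to $I$, so $b$ is estimated up to a constant.

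For a constant jump size $a$, we prove matching upper and lower bounds in probability, with no logarithmic loss.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $a=0$ & $a\neq0$\\ \hline
$0<\gamma\le1/2$ & not identifiable & $T^{-\frac{\gamma}{2\gamma+1}}$\\
$\gamma>1/2$ & $T^{-\frac{s}{2s+1}}+T^{-\frac{2\gamma-1}{4\gamma+1}}$ & $T^{-\frac{s}{2s+1}}+T^{-\frac{\gamma}{2\gamma+1}}$\\ \hline
classical rate if and only if & $\gamma\ge(3s+1)/2$ & $\gamma\ge s$
\end{tabular}
\end{center}
The upper bound in the first column holds for every bounded function $a$. The one in the second column holds for the state-dependent jumps of Assumption~\ref{ass:jump}. The estimators use $s$, $\gamma$ and the bounds that define the classes.

The method rests on one fact. For the true drift, the residual $dX_t-b(X_t)dt$ between jumps is white noise plus a smoother term. A wrong drift leaves two traces. It changes the variance of the fine-scale coefficients of the residual, through a nonlinear third-order differential operator. It also creates a kink in the residual at each jump, through a difference operator. We measure these traces with a different time window for each spatial frequency, and we prove that they determine the drift in a stable way.

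\subsection{Plan of the paper}

Section~\ref{sec:frame} gives the assumptions. Section~\ref{sec:est} defines the estimators and states the bounds. Section~\ref{sec:disc} discusses their scope. All proofs are in Section~\ref{sec:proofs}.

\section{Framework and assumptions}\label{sec:frame}

\subsection{The Hawkes process}

The network we have in mind is a stationary Hawkes process $(N^{(1)},\dots,N^{(M')})$ with intensities
\begin{equation}\label{eq:hawkes}
\lambda^{(j)}_t=\xi_j+\sum_{i=1}^{M'}\int_{(-\infty,t)}c_{i,j}e^{-\alpha(t-u)}\,dN^{(i)}_u .
\end{equation}
Here $\xi_j>0$, $c_{i,j}\ge0$, and the matrix $(c_{i,j}/\alpha)$ has spectral radius less than $1$. Only the first $M\le M'$ components enter $N$. The law of $N$ is fixed throughout, and we use only the following properties.

\begin{ass}\label{ass:N}
The point process $N$ is simple, stationary and ergodic. It satisfies $\E[N((0,1])^4]<\infty$ and $\E[N((0,h])^2]=O(h)$ as $h\to0$. With positive probability, it has a point in $(0,1]$ with no other point within distance $3$.
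\end{ass}

For \eqref{eq:hawkes}, ergodicity and the moment bounds are standard consequences of the cluster representation \cite{HO,JHR}. The last property holds because the intensities are finite and at least $\xi_j$.

\subsection{General model assumptions}

Fix $s\ge5$, $\gamma>0$ and $L\ge2$. For $r\ge0$, the norm of $C^r$ is the maximum of the sup norms of the derivatives of order at most $\lfloor r\rfloor$ and, if $r$ is not an integer, of the H\"older constant of the last one. The $\mathbb L^2$-Sobolev spaces are denoted by $H^r$.

\begin{ass}\label{ass:b}
The drift belongs to the set $\B$ of functions $b$ such that $|b(0)|\le L$, $\|b'\|_{C^{s-1}(\R)}\le L$, and $b$ is affine with slope at most $-1/L$ on each of $(-\infty,-1]$ and $[1,\infty)$.
\end{ass}

The input is a measurable process. For $t\ge1$ and $0<\delta\le1$, set
\[
\omega(t,\delta)^2=\inf_{P}\frac1\delta\int_{t-\delta}^{t+\delta}\big(I_u-P(u)\big)^2du ,
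\]
where $P$ ranges over the polynomials of degree at most $\lfloor\gamma\rfloor$.

\begin{ass}\label{ass:input}
The triple $(X_0,I,N)$ is independent of $W$. Its law belongs to the set $\I$ of laws such that $\E|X_0|\le L$, $\sup_t\E[I_t^4]\le L$ and
\begin{equation}\label{eq:reg}
\E\big[\omega(t,\delta)^2\big]+\E\int_{(t,t+1]}\omega(u,\delta)^2\,dN_u\le L\delta^{2\gamma},\qquad t\ge1,\quad 0<\delta\le1 .
\end{equation}
\end{ass}

The jump coefficient $a$ is a fixed bounded measurable function. Equation \eqref{eq:model} then has a unique solution, constructed pathwise between the jumps. To benefit from the jumps we need more.

\begin{ass}\label{ass:jump}
We have $\|a\|_{C^2(\R)}<\infty$, $\inf|a|>0$ and $\inf(1+a')>0$.
\end{ass}

Every nonzero constant satisfies Assumption~\ref{ass:jump}. The loss is
\[
d(f,b)=\inf_{c\in\R}\|f-b-c\|_{\mathbb L^2(-2,2)} .
\]
It also controls the errors on the two leak slopes.

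\subsection{First results on the model}

Assumption~\ref{ass:input} covers the current produced by the unrecorded part of the network.

\begin{prop}\label{prop:example}
Consider the network \eqref{eq:hawkes}, an integer $n\ge0$, weights $\beta_j\in\R$ and rates $\alpha_j>0$. The input
\[
I_t=\sum_{j>M}\beta_j\int_{(-\infty,t)}(t-u)^ne^{-\alpha_j(t-u)}\,dN^{(j)}_u
\]
has bounded fourth moments and satisfies \eqref{eq:reg} with $\gamma=n+1/2$, for some $L$.
\end{prop}

Exponential synapses thus give $\gamma=1/2$, and alpha synapses give $\gamma=3/2$. The next bound does not depend on the input. It will replace mixing arguments.

\begin{prop}\label{prop:density}
Let $b\in\B$, let $I\in\mathbb L^2(0,2)$ be deterministic, and let $dX_t=(b(X_t)+I_t)dt+dW_t$ with $X_0=x$. Let $s<\nu<\lfloor s\rfloor+1$. For $t\in[1,2]$, the variable $X_t$ has a density $p$ with $\|p\|_{H^\nu(\R)}\le C(s,\nu,L)$. If $|x|\le K$ and $\int_0^tI_u^2du\le K$, then $p\ge c(K,L)>0$ on $[-3,3]$.
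\end{prop}

\section{Estimation procedure of the drift function}\label{sec:est}

\subsection{Contrasts and estimators}

Fix $\chi\in C_c^\infty(-3,3)$ equal to $1$ on $[-5/2,5/2]$, and put $w_j(x)=\chi(x)e^{ijx}$ for $j\in\mathbb Z$. Group the frequencies into the levels $B_0=\{-1,0,1\}$ and $B_\ell=\{j:2^{\ell-1}<|j|\le2^\ell\}$, $\ell\ge1$. For a sequence $(c_j)$, write $|c|_\ell=(\sum_{j\in B_\ell}|c_j|^2)^{1/2}$.

\paragraph{Between the jumps.}
Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, orthogonal to the polynomials of degree at most $\lfloor\gamma\rfloor$. Put $\Psi(r)=\int_0^r\psi$, $c_\psi=\int_0^1\Psi^2$ and $\psi_{t,\delta}(u)=\delta^{-1/2}\psi((u-t)/\delta)$. Let $\Tq$ be the set of $t\in[1,T-1]$ such that $N$ has no point in $[t-1,t+1]$. For $f\in\B$ and $\delta\le1$, define
\begin{align*}
\zeta_{t,\delta}(f)&=\int\psi_{t,\delta}(u)\big(dX_u-f(X_u)du\big),\\
Q^\delta_j(f)&=\frac1{c_\psi T\delta^2}\int_{\Tq}w_j(X_t)\big(\zeta_{t,\delta}(f)^2-1\big)dt .
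\end{align*}

\paragraph{Across the jumps.}
Fix $\varphi_0\in C_c^\infty(0,1)$ with $\int\varphi_0=1$ and vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. Then $\varphi(r)=\varphi_0(r)-\varphi_0(-r)$ is orthogonal to the same polynomials as $\psi$, and it vanishes near $0$. Let $\Sp$ be the set of points $\tau\in[3,T-3]$ of $N$ with no other point within distance $3$. For $h\le1$, define
\begin{align*}
D_{\tau,h}(f)&=\frac1h\int\varphi\Big(\frac{u-\tau}h\Big)\big(dX_u-f(X_u)du\big),\\
R^h_j(f)&=\frac1T\sum_{\tau\in\Sp}w_j(X_{\tau-h})D_{\tau,h}(f).
\end{align*}

\paragraph{Choice of the windows.}
Let $\beta=s\wedge\gamma$, and fix $\mu$ with $1<\mu<(\lfloor s\rfloor+1)/s$. In particular $\mu<6/5$. Set
\[
\delta_*=T^{-1/(4\gamma+1)},\qquad h_*=T^{-1/(2\beta+1)} .
\]
Let $\ell_*,\ell_1,\ell_2$ be the integer parts of the base-$2$ logarithms of $T^{1/(2s+1)}$, $h_*^{-1/4}$ and $h_*^{-3/10}$. For a constant $\kappa\in(0,1)$, put
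\[
\delta_\ell=\frac{\kappa\,4^{-\ell}}{(1+\ell_*-\ell)^2}\quad(\ell\le\ell_*),\qquad h_\ell=h_*2^{\mu\ell}\quad(\ell\le\ell_2).
\]
The two contrasts are
\begin{align*}
\Gamma_0(f)&=\sum_{0\le\ell\le\ell_*}2^{-3\ell}\big|Q^{\delta_\ell\wedge\delta_*}(f)\big|_\ell,\\
\Gamma_1(f)&=\sum_{0\le\ell\le\ell_2}\big|R^{h_\ell}(f)\big|_\ell+\sum_{\ell_1<\ell\le\ell_*}2^{-3\ell}\big|Q^{\delta_\ell}(f)\big|_\ell .
\end{align*}
For $k=0,1$, the estimator $\w b_k$ is an element of $\B$ such that $\Gamma_k(\w b_k)\le\inf_{\B}\Gamma_k+1/T$. It can be chosen measurably in a countable subset of $\B$ that is dense for locally uniform convergence. The function $a$ does not appear in the contrasts.

\subsection{Risk bound}

Define
\[
r_{0,T}=T^{-\frac s{2s+1}}+T^{-\frac{2\gamma-1}{4\gamma+1}},\qquad r_{1,T}=T^{-\frac s{2s+1}}+T^{-\frac{\gamma}{2\gamma+1}} .
\]
Below, $\sup_{\B,\I}$ is the supremum over the drifts in $\B$ and the laws in $\I$.

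\begin{theo}\label{theo:upper}
Let $s\ge5$ and grant Assumptions~\ref{ass:N}, \ref{ass:b} and \ref{ass:input}. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $k=0$, $\gamma>1/2$ and $a$ is bounded, or
\item $k=1$, $\gamma>0$ and $a$ satisfies Assumption~\ref{ass:jump}.
\end{enumerate}
For every $\varepsilon>0$ and every $\kappa$ small enough, depending on $\varepsilon$, there is $C<\infty$ such that
\[
\limsup_{T\to\infty}\ \sup_{\B,\I}\ \P\big(d(\w b_k,b)>C\,r_{k,T}\big)\le\varepsilon .
\]
\end{theo}

A sufficiently fine sample can replace the continuous record. Integrate by parts in $\zeta_{t,\delta}$ and $D_{\tau,h}$, so that only Lebesgue integrals of the path appear. Then replace $X_u$ everywhere by $X^\Delta_u=X_{\Delta\lfloor u/\Delta\rfloor}$.

\begin{prop}\label{prop:discrete}
If $\Delta\le T^{-2}$, Theorem~\ref{theo:upper} holds for the estimators computed in this way from $(X_{i\Delta})_{i\Delta\le T}$ and the points of $N$.
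\end{prop}

\subsection{Optimality}

\begin{theo}\label{theo:lower}
Grant Assumption~\ref{ass:N} and let $a$ be constant. Suppose that either $k=0$, $a=0$ and $\gamma>1/2$, or $k=1$, $a\ne0$ and $\gamma>0$. There is $c>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\widetilde b}\ \sup_{\B,\I}\ \P\big(d(\widetilde b,b)\ge c\,r_{k,T}\big)\ge\frac14 ,
\]
where the infimum is over all estimators based on $(X_t,N_t)_{0\le t\le T}$.

If $a=0$ and $\gamma\le1/2$, there are two drifts in $\B$ at positive distance, and two laws in $\I$, that give the same law to $(X_t,N_t)_{t\ge0}$.
\end{theo}

Theorems~\ref{theo:upper} and \ref{theo:lower} give the table of the introduction. For the class $\gamma=3/2$, which contains alpha synapses, jumps of constant size improve the rate from $T^{-2/7}$ to $T^{-3/8}$. For the class $\gamma=1/2$, which contains exponential synapses, they turn a non-identifiable problem into one with rate $T^{-1/4}$.

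\section{Discussion}\label{sec:disc}

When the whole network is recorded, the jumps leave the rate for the drift unchanged \cite{DL}. In our setting they change it as soon as $\gamma<(3s+1)/2$. The reason is that a jump moves $X$ at once, while \eqref{eq:reg} limits how abruptly the input can react. No independence between $I$ and $N$ is involved.

The results have several limits. The affine form of $b$ outside $[-1,1]$ supplies the boundary conditions for the two operators that we invert, and we do not know the rate without it. The condition $s\ge5$ comes from a second-order expansion of the transition operators. The diffusion coefficient is known and constant. The estimators are not adaptive, and we do not study their computation. The condition $\Delta\le T^{-2}$ is only sufficient. Finally, the lower bounds concern constant $a$ and the full class $\I$. State-dependent jumps, or a parametric model for the hidden network, may allow faster rates.

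\section{Proofs}\label{sec:proofs}

Constants $C,c>0$ depend only on $s,\gamma,L,a$, the law of $N$, and the choices of $\chi,\psi,\varphi,\mu$. Any further dependence is shown by a subscript. We fix $\nu$ with $\mu s<\nu<\lfloor s\rfloor+1$. Note that $H^\nu\subset C^{s-1}\subset C^4$.

Let $\F_0$ be generated by $X_0$ and the whole paths of $I$ and $N$, and let $\F_t=\F_0\vee\sigma(W_u,u\le t)$. Given $\F_0$, the input and the sets $\Tq$ and $\Sp$ are deterministic, and $X$ is a Markov process. We put
\[
\Lb=\frac1T\int_0^T(1+|I_u|)^4du,\qquad\text{so that }\E\Lb\le C .
\]

\subsection{Proof of Proposition \ref{prop:example}}

In this proof the constants depend on the network and on the synapses. Let $N'=\sum_{j>M}N^{(j)}$, and consider $I$ on $[t-\delta,t+\delta]$. A point $u<t-\delta$ of $N'$ contributes a smooth function, within $C\delta^{n+1}e^{-c(t-u)}$ of its Taylor polynomial of degree $n$. A point inside the interval contributes at most $C\delta^n$. Hence
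\[
\omega(t,\delta)\le C\delta^{n+1}\int_{(-\infty,t)}e^{-c(t-u)}dN'_u+C\delta^nN'([t-\delta,t+\delta]).
\]
The factorial moment measures of the network have bounded densities. This follows from the tree formula for the cumulants \cite{JHR}, because the resolvent of the kernel is bounded and integrable. Also, $N$ and $N'$ have no common point. So the integral above has bounded moments, and the count has second moment $O(\delta)$. Both statements hold at fixed times and after integration against $dN$ over a unit interval. This gives \eqref{eq:reg} with $2\gamma=2n+1$, and the bound on $\E[I_t^4]$. \qed

\subsection{Proof of Proposition \ref{prop:density}}

Let $x_t$ solve $\dot x_t=b(x_t)+I_t$ with $x_0=x$. Then $Y_t=X_t-x_t$ starts at $0$ and solves $dY_t=b_t(Y_t)dt+dW_t$, where $b_t(y)=b(x_t+y)-b(x_t)$. We have $|b_t(y)|\le L|y|$, and the derivatives of $b_t$ of orders $1$ to $m=\lfloor s\rfloor$ are bounded by $L$.

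For $t\in[1/2,2]$ and $z\in\R$, put $\theta_u=b_u(Y_u+zu/t)-b_u(Y_u)-z/t$. This process is bounded by $C|z|$. By Girsanov's theorem, for $\phi\in C_c^\infty$,
\[
\E\,\phi(Y_t-z)=\E\Big[\phi(Y_t)\exp\Big(\int_0^t\theta_udW_u-\frac12\int_0^t\theta_u^2du\Big)\Big].
\]
Differentiate $n\le m$ times at $z=0$. We get $(-1)^n\E\phi^{(n)}(Y_t)=\E[\phi(Y_t)Z_n]$ with $\E Z_n^4\le C$. So $Y_t$ has a density $q_t$, and $q_t^{(n)}=q_t\,\E[Z_n|Y_t=\cdot\,]$. It follows that $\|q_t\|_\infty\le\|q_t'\|_1\le C$ and
\[
\int(1+y^2)|q_t^{(n)}(y)|^2dy\le\|q_t\|_\infty\,\E[(1+Y_t^2)Z_n^2]\le C .
\]
Thus $q_t$ and $b_tq_t$ are bounded in $H^m$. For $t\in[1,2]$, Duhamel's formula reads
\[
q_t=e^{(t-1/2)\partial^2/2}q_{1/2}-\int_{1/2}^t\partial\,e^{(t-u)\partial^2/2}(b_uq_u)\,du .
\]
The norm of $\partial e^{v\partial^2/2}$ from $H^m$ to $H^\nu$ is $O(v^{-(1+\nu-m)/2})$, which is integrable at $0$. Since $p$ is a translate of $q_t$, the first claim follows.

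For the second claim, let $V$ be a Brownian bridge from $x$ to $y$ on $[0,t]$. Girsanov's and It\^o's formulas give
\[
p(y)=\frac{e^{-(y-x)^2/2t}}{\sqrt{2\pi t}}\,\E\exp\Big(\int_x^yb+\int_0^tI_udV_u-\frac12\int_0^t\big[b'(V_u)+(b(V_u)+I_u)^2\big]du\Big).
\]
For $|y|\le3$, the mean of the exponent is bounded below in terms of $K$ and $L$. Jensen's inequality concludes the proof. \qed

\subsection{Preliminary results}

\paragraph{Averaged densities.}
For $t\in\Tq$, let $p_t$ be the density of $X_t$ given $\F_{t-1}$. For $\tau\in\Sp$ and $0\le h\le1$, let $\pi_{\tau,h}$ be the density of $X_{(\tau-h)^-}$ given $\F_{\tau-2}$. Define the random functions
\[
\rho=\frac1T\int_{\Tq}p_t\,dt,\qquad \rho_\delta=\frac1T\int_{\Tq}\bar I_{t,\delta}\,p_t\,dt,\qquad \pi=\frac1T\sum_{\tau\in\Sp}\pi_{\tau,0},
\]
where $\bar I_{t,\delta}=c_\psi^{-1}\int_0^1\Psi(r)^2I_{t+\delta r}dr$. By Proposition~\ref{prop:density}, the $H^\nu$ norms of $p_t$, $\pi_{\tau,h}$, $\rho$ and $\pi$ are at most $C$. That of $\rho_\delta$ is at most $C\Lb$.

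\begin{lemme}\label{lem:good}
For every $\varepsilon>0$ there is $K$ such that, for $T$ large and uniformly over $\B$ and $\I$, the event
\[
\Omega_T=\big\{\Lb\le K,\ \text{and }\rho\ge1/K,\ \pi\ge1/K\text{ on }[-3,3]\big\}
\]
has probability at least $1-\varepsilon/2$.
\end{lemme}

\begin{proof}
The function $v(x)=\sqrt{1+x^2}$ has bounded first and second derivatives, and $v'b\le C-v/L$. It\^o's formula for $e^{t/L}v(X_t)$ gives $\sup_t\E|X_t|\le C$, since $a$, $\E|I_t|$ and the mean rate of $N$ are bounded. By Gronwall's lemma, $\sup_t\E\sup_{[t,t+1]}|X|\le C$.

By Assumption~\ref{ass:N} and the ergodic theorem, $|\Tq|/T$ and $\#\Sp/T$ converge to positive constants. This convergence involves only the law of $N$. Call $t\in\Tq$ bad if $|X_{t-1}|+\int_{t-1}^tI_u^2du>K'$. Call $\tau\in\Sp$ bad if $|X_{\tau-2}|+\int_{\tau-2}^\tau I_u^2du>K'$. The points of $\Sp$ are more than $3$ apart. Hence the measure of the bad $t$ and the number of bad $\tau$ both have expectation at most $CT/K'$.

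For $K'$ and $T$ large, with probability at least $1-\varepsilon/4$, the remaining $t$ have measure at least $cT$ and there are at least $cT$ remaining $\tau$. Apply the lower bound of Proposition~\ref{prop:density} to them, and Markov's inequality to $\Lb$.
\end{proof}

\paragraph{The flow.}
Consider a time interval of length $\delta\le2$ without jumps, and let $W^*$ be the oscillation of $W$ on it. Let $F$ map the initial value of $X$ to its value at a given time of the interval. Then $F'=\exp\int b'(X_u)du$, and Gronwall's lemma gives
\begin{equation}\label{eq:flow}
F'\ge c,\qquad|F'-1|+|F''|\le C\delta,\qquad|F(x)-x|\le C\Big(\delta(1+|x|)+W^*+\int|I_u|du\Big).
\end{equation}

\paragraph{Differences of drifts.}
For $f\in\B$, let $g$ be $b-f$ minus its mean over $(-2,2)$. Write $\|g\|=\|g\|_{\mathbb L^2(-2,2)}=d(f,b)$, and note that $\|g\|\le C$. Subtracting the mean does not affect the statistics, because $\int\psi=\int\varphi=0$.

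Since $g$ is affine on both half-lines, $|g(x)|\le C\|g\||x|$ and $|g'(x)|\le C\|g\|$ for $|x|\ge1$. By a change of variables, any $F$ with $F'\ge c$ satisfies
\begin{equation}\label{eq:comp}
\|g\circ F\|_{\mathbb L^2(-3,3)}\le C\|g\|\Big(1+\sup_{[-3,3]}|F|\Big).
\end{equation}
On $[-2,2]$, the Gagliardo--Nirenberg inequality gives $\|g\|_{C^2}\le C\|g\|^{6/11}\|g\|_{C^5}^{5/11}$. Therefore
\begin{equation}\label{eq:GN}
\|g'\|_\infty^2+\|g''\|_\infty^2\le C\|g\| .
\end{equation}
We also have
\begin{equation}\label{eq:hinge}
g(x)=g(-1)+g'(-1)(x+1)+\int_{-1}^1g''(y)(x-y)_+dy .
\end{equation}
So $g$ is, up to a constant, a mixture of fixed $1$-Lipschitz functions. The signed mixing measure is dominated by a finite measure that does not depend on $f$. This will give bounds that are uniform in $f$.

\paragraph{Fourier coefficients.}
For $v$ supported in $(-3,3)$, put $\w v_j=\int e^{ijx}v(x)dx$. Integration by parts gives
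\begin{equation}\label{eq:ibp}
\big|\w{vg^{(n)}}\big|_\ell\le C2^{n\ell}\|v\|_{C^n}\|g\|,\qquad n=0,1,2 .
\end{equation}
A \emph{test function of level $\ell$} is a sum $w=\sum_{j\in B_\ell}z_jw_j$ with $\sum|z_j|^2=1$. It satisfies $\|w\|_{H^n}\le C2^{n\ell}$ for $0\le n\le5$. We bound $|\cdot|_\ell$ by duality against these functions.

\subsection{The statistic between the jumps}

Define
\[
\A_\delta g=\chi\Big[\rho\Big(\frac12g'''+bg''+(b'+f')g'\Big)+\rho_\delta\,g''\Big].
\]

\begin{lemme}\label{lem:Q}
For $\ell\ge0$ and $0<\delta\le1$, there is a random variable $U_{\ell,\delta}\ge0$ such that, for all $f\in\B$,
\[
\big|Q^\delta(f)+\w{\A_\delta g}\big|_\ell\le U_{\ell,\delta}+C\Lb\big(\delta2^{5\ell}+\delta^{1/2}\big)\|g\|,
\]
and $\E U_{\ell,\delta}\le C2^{\ell/2}\big((T\delta^3)^{-1/2}+\delta^{2\gamma-1}\big)$.
\end{lemme}

\begin{proof}
For $t\in\Tq$, write $\zeta_{t,\delta}(f)=\zeta^W+\zeta^I+\eta(g)$, where
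\[
\zeta^W=\int\psi_{t,\delta}\,dW,\qquad\zeta^I=\int\psi_{t,\delta}(u)I_udu,\qquad\eta(g)=\int\psi_{t,\delta}(u)g(X_u)du .
\]
Put $\Lambda=\Lambda_t=\delta^{-1}\int_t^{t+\delta}(1+|I_u|)du$. Then $\E\Lambda_t^4\le C$ and $T^{-1}\int_{\Tq}\Lambda_t^4dt\le\Lb$. Moreover $|\zeta^I|\le C\delta^{1/2}\Lambda$. The vanishing moments of $\psi$ also give $|\zeta^I|\le\delta^{1/2}\omega(t,\delta)$.

\medskip\noindent\emph{Step 1: the value at $f=b$.}
The variable $w_j(X_t)((\zeta^W)^2-1+2\zeta^W\zeta^I)$ is $\F_{t+\delta}$-measurable, centered given $\F_t$, and bounded in $\mathbb L^2$. Its integral over $\Tq$ has second moment at most $CT\delta$. It thus contributes at most $C(T\delta^3)^{-1/2}$ to $Q_j^\delta(b)$ in $\mathbb L^2$. For every $j$, the term $(\zeta^I)^2$ contributes at most
\begin{equation}\label{eq:bias}
\frac C{T\delta}\int_1^{T-1}\omega(t,\delta)^2dt ,
\end{equation}
whose expectation is at most $C\delta^{2\gamma-1}$. Since $\#B_\ell\le3\cdot2^\ell$, we can include $|Q^\delta(b)|_\ell$ in $U_{\ell,\delta}$.

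\medskip\noindent\emph{Step 2: centering.}
We have
\[
Q_j^\delta(f)-Q_j^\delta(b)=\frac1{c_\psi T\delta^2}\int_{\Tq}w_j(X_t)\Upsilon_t\,dt,\qquad\Upsilon_t=2(\zeta^W+\zeta^I)\eta(g)+\eta(g)^2 .
\]
If $e$ is $1$-Lipschitz, then $|\eta(e)|\le\delta^{1/2}\sup_{[t,t+\delta]}|X_u-X_t|$. By \eqref{eq:flow}, its $\mathbb L^4$ norm on $\{t\in\Tq,|X_t|\le3\}$ is at most $C\delta$. So, for $1$-Lipschitz functions $e$ and $\tilde e$, the variables
\[
\one_{\Tq}(t)w_j(X_t)(\zeta^W+\zeta^I)\eta(e),\qquad\one_{\Tq}(t)w_j(X_t)\eta(e)\eta(\tilde e)
\]
have $\mathbb L^2$ norm at most $C\delta$. Once centered given $\F_{t-1}$, they are orthogonal at times more than $2$ apart. Their centered time integrals therefore have $\mathbb L^2$ norm at most $C\delta\sqrt T$.

Now use \eqref{eq:hinge} and Minkowski's inequality. We may replace $w_j(X_t)\Upsilon_t$ by its conditional mean given $\F_{t-1}$, which is
\[
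\int w_j(x)p_t(x)\,\E_x\Upsilon_t\,dx,\qquad\E_x=\E[\,\cdot\,|\F_0,X_t=x].
\]
The supremum over $f$ of the resulting error in $Q_j^\delta$ has $\mathbb L^2$ norm at most $C\delta^{-1}T^{-1/2}$. We include this error in $U_{\ell,\delta}$.

In the next two steps we shift $t$ to $0$. We write $\psi_\delta=\psi_{0,\delta}$ and $\Psi_\delta(u)=\int_0^u\psi_\delta$. Thus $\Psi_\delta(\delta)=0$, $|\Psi_\delta|\le\delta^{1/2}$ and $\int_0^\delta\Psi_\delta^2=c_\psi\delta^2$. Let $\mathcal L_r=\frac12\partial^2+(b+I_r)\partial$.

\medskip\noindent\emph{Step 3: the terms without $\zeta^W$.}
Let $|x|\le3$. By It\^o's formula,
\[
\eta(g)=-\int_0^\delta\Psi_\delta(u)\big(g'(X_u)dW_u+\mathcal L_ug(X_u)du\big)=:-g'(x)\int_0^\delta\Psi_\delta\,dW+\eta_1 .
\]
From \eqref{eq:flow} and \eqref{eq:GN} we get $\E_x\eta_1^2\le C\delta^3\Lambda^2\|g\|$. Also $2|\zeta^I\E_x\eta(g)|\le(\zeta^I)^2+\E_x\eta_1^2$. Expanding the square and using \eqref{eq:GN} again,
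\begin{equation}\label{eq:step3}
\Big|\E_x\big[2\zeta^I\eta(g)+\eta(g)^2\big]-c_\psi\delta^2g'(x)^2\Big|\le(\zeta^I)^2+C\delta^{5/2}\Lambda^2\|g\| .
\end{equation}

\medskip\noindent\emph{Step 4: the term $\zeta^W\eta(g)$.}
We claim that, for $\phi\in H^5$ supported in $(-3,3)$,
\begin{equation}\label{eq:step4}
\Big|\int\phi\Big(2\E_x[\zeta^W\eta(g)]+c_\psi\delta^2\big(\tfrac12g'''+(b+\bar I_{t,\delta})g''+2b'g'\big)\Big)dx\Big|\le C\delta^3\Lambda^3\|\phi\|_{H^5}\|g\| .
\end{equation}
It is essential that no derivative of $g$ appears on the right.

For $0\le u\le v\le\delta$ and $0\le r\le v$, set
\[
y_r^{u,v}(x)=\E\Big[g'(X_v)\exp\Big(\int_{r\vee u}^vb'(X_z)dz\Big)\,\Big|\,\F_0,X_r=x\Big].
\]
The Malliavin derivative of $X_v$ at time $u$ is $\exp\int_u^vb'(X_z)dz$. Gaussian integration by parts \cite[Lemma 1.2.1]{Nua} therefore gives
\[
2\E_x[\zeta^W\eta(g)]=2\iint_{u<v}\psi_\delta(u)\psi_\delta(v)\,y_0^{u,v}(x)\,du\,dv .
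\]
Fix $u$ and $v$, and put $G_r=\mathcal L_r+\one_{r>u}b'$. Since $b'$ and $g'$ are in $C^4$, so is $y_r=y_r^{u,v}$. It solves the Feynman--Kac equation $y_r=g'+\int_r^vG_{r'}y_{r'}dr'$. Iterating once,
\begin{equation}\label{eq:dyson}
y_0=g'+\int_0^v\mathcal L_rg'\,dr+(v-u)b'g'+\iint_{0<r<r'<v}G_rG_{r'}y_{r'}\,dr\,dr' .
\end{equation}
Integrate against $2\psi_\delta(u)\psi_\delta(v)\one_{u<v}$. After integration by parts, the first three terms give
\[
0,\qquad-\int_0^\delta\Psi_\delta(r)^2\mathcal L_rg'\,dr,\qquad-2c_\psi\delta^2b'g' .
\]
Their sum cancels the explicit term in \eqref{eq:step4}.

It remains to bound the last term of \eqref{eq:dyson}. Let $F$ be the flow from time $r'$ to time $v$. Then $y_{r'}=\E[(g\circ F)'Z\,|\F_0]$, where $Z=\exp(-\int_{r'}^{r'\vee u}b'(X_z)dz)$. As a function of the starting point, $Z$ satisfies $|Z|+|Z'|\le C$. We move all five derivatives onto $\phi$, and use \eqref{eq:comp} and \eqref{eq:flow}:
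\begin{align*}
\Big|\int\phi\,G_rG_{r'}y_{r'}\Big|&\le C\|G_{r'}^*G_r^*\phi\|_{H^1}\ \E\big[\|g\circ F\|_{\mathbb L^2(-3,3)}\,\big|\,\F_0\big]\\
&\le C(1+|I_r|)(1+|I_{r'}|)\|\phi\|_{H^5}\,\Lambda\|g\| .
\end{align*}
Here $G_r^*$ is the formal adjoint of $G_r$. Integration in $(r,r')$ gives a factor $\delta^2\Lambda^2$, and $(\int|\psi_\delta|)^2\le\delta$. This proves \eqref{eq:step4}.

\medskip\noindent\emph{Step 5: conclusion.}
Let $w$ be a test function of level $\ell$, and let $\phi=wp_t$. Then $\|\phi\|_{H^5}\le C2^{5\ell}$ and $\|\phi\|_1\le C$. Combine \eqref{eq:step3} and \eqref{eq:step4}, using $2b'g'-g'^2=(b'+f')g'$. Integrate over $\Tq$ and divide by $c_\psi T\delta^2$. The main terms give $-\w{\A_\delta g}$. The term $(\zeta^I)^2$ gives \eqref{eq:bias} again, which we include in $U_{\ell,\delta}$. The other errors sum to at most $C\Lb(\delta2^{5\ell}+\delta^{1/2})\|g\|$.
\end{proof}

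\subsection{The statistic across the jumps}

Let $J(x)=x+a(x)$ and $\J g=\chi\,\pi\,(g\circ J-g)$.

\begin{lemme}\label{lem:R}
Grant Assumption~\ref{ass:jump}. For $\ell\ge0$ and $0<h\le1$, there is a random variable $V_{\ell,h}\ge0$ such that, for all $f\in\B$,
\[
\big|R^h(f)-\w{\J g}\big|_\ell\le V_{\ell,h}+C\Lb\,h^{1/2}2^\ell\|g\|,
\]
and $\E V_{\ell,h}\le C\big(2^{\ell/2}(Th)^{-1/2}+2^{-\nu\ell}h^\gamma\big)$.
\end{lemme}

\begin{proof}
Write $D_{\tau,h}(f)=D^W_\tau+D^I_\tau+D_\tau(g)$. The first two terms are the contributions of $W$ and $I$, and $D_\tau(g)=\int\varphi(r)g(X_{\tau+hr})dr$. Put $\Lambda_\tau^2=\int_{\tau-1}^{\tau+1}(1+|I_u|)^2du$, so that $T^{-1}\sum_{\Sp}\Lambda_\tau^2\le\Lb$.

Given $\F_{\tau-h}$, the variable $D_\tau^W$ is centered with variance $C/h$. The vanishing moments of $\varphi$ give $|D^I_\tau|\le C\omega(\tau,h)$. Hence $\E\sum_{\Sp}|D_\tau^I|^2\le CTh^{2\gamma}$ by \eqref{eq:reg}. For a $1$-Lipschitz function $e$, the second moment of $w_j(X_{\tau-h})D_\tau(e)$ given $\F_0$ is at most $C\Lambda_\tau^2$, by \eqref{eq:flow}.

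The intervals $[\tau-2,\tau+1]$, $\tau\in\Sp$, are disjoint. So the summands of $R_j^h$, once centered given $\F_{\tau-2}$, are martingale differences. We replace them by their conditional means. By \eqref{eq:hinge}, the supremum over $f$ of the error has $\mathbb L^2$ norm at most $C(Th)^{-1/2}$ for each $j$. This is the first part of $V_{\ell,h}$.

The conditional mean of the Brownian term is zero. The input term gives the sequence $T^{-1}\sum_{\Sp}D^I_\tau\,\w{\chi\pi_{\tau,h}}$. We have $|\w{\chi\pi_{\tau,h}}|_\ell\le C2^{-\nu\ell}$ and $\#\Sp\le T$. So the level-$\ell$ norm of this sequence has expectation at most $C2^{-\nu\ell}h^\gamma$. This is the second part of $V_{\ell,h}$.

For the remaining term, let $w$ be a test function of level $\ell$ and put $\phi=w\pi_{\tau,h}$. Then $\|\phi\|_{H^1}\le C2^\ell$. For $0<r<1$, let $F$ be the flow from $\tau-h$ to $\tau+hr$, including the jump. Put $F_\theta=J+\theta(F-J)$ for $\theta\in[0,1]$. By \eqref{eq:flow} and Assumption~\ref{ass:jump},
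\[
F_\theta'\ge c,\qquad|F_\theta''|\le C,\qquad\|F-J\|_{C^1[-3,3]}\le C(W^*+h^{1/2}\Lambda_\tau),
\]
where $W^*$ is the oscillation of $W$ on $[\tau-h,\tau+h]$. Integration by parts gives
\[
\int\phi\,(g\circ F-g\circ J)\,dx=-\int_0^1\!\!\int\Big(\frac{\phi\,(F-J)}{F_\theta'}\Big)'\,g\circ F_\theta\,dx\,d\theta .
\]
By \eqref{eq:comp}, the mean of this quantity given $\F_{\tau-2}$ is at most $Ch^{1/2}\Lambda_\tau^22^\ell\|g\|$ in modulus. For $-1<r<0$ the same holds with the identity in place of $J$. Since $\int_0^1\varphi=1=-\int_{-1}^0\varphi$, we obtain
\[
\Big|\E\big[w(X_{\tau-h})D_\tau(g)\,\big|\,\F_{\tau-2}\big]-\int w\,\pi_{\tau,h}\,(g\circ J-g)\Big|\le Ch^{1/2}\Lambda_\tau^22^\ell\|g\| .
\]
Finally, the densities are bounded in $C^2$, so the Fokker--Planck equation gives
\[
\sup_{[-3,3]}|\pi_{\tau,h}-\pi_{\tau,0}|\le C\int_{\tau-h}^\tau(1+|I_u|)du\le Ch^{1/2}\Lambda_\tau .
\]
We may thus replace $\pi_{\tau,h}$ by $\pi_{\tau,0}$ within the same error. Summing over $\Sp$ proves the lemma.
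\end{proof}

\subsection{Inversion of the two operators}

\begin{lemme}\label{lem:invA}
On $\Omega_T$, for all $f\in\B$ and $\delta\le1$,
\[
\|g\|\le C_K\sum_{\ell\ge0}2^{-3\ell}\big|\w{\A_\delta g}\big|_\ell .
\]
\end{lemme}

\begin{proof}
Denote the sum by $\Sigma$. Let $u=g'$ and $\mathcal Du=\frac12u''+(b+\rho_\delta/\rho)u'+(b'+f')u$. The coefficients of $\mathcal D$ are bounded by $C_K$ in $C^3[-3,3]$, and $\A_\delta g=\rho\,\mathcal Du$ on $[-5/2,5/2]$. Let $v\in H^3$ be supported in this interval. Parseval's identity gives
\begin{equation}\label{eq:dual}
\Big|\int v\,\mathcal Du\Big|=\Big|\int\frac v\rho\,\A_\delta g\Big|\le C_K\|v\|_{H^3}\Sigma .
\end{equation}
On $(-\infty,-1]$, the function $u$ equals a constant $u_-$, and $b'+f'\le-2/L$. Taking for $v$ a fixed nonnegative bump in $(-2,-1)$, we get $|u_-|\le C_K\Sigma$.

Let $\Phi(x)=-\int_{-2}^xg$ on $[-2,2]$, and $\Phi=0$ elsewhere. Since $g$ has mean zero, $\|\Phi\|_{H^1}\le C\|g\|$ and $\int\Phi u=\|g\|^2$. Solve the adjoint equation $\mathcal D^*v=\Phi$ on $[-3,3]$ with $v(2)=v'(2)=0$. Then $v=0$ on $[2,3]$. Gronwall's lemma and the equation give $\|v\|_{H^3(-3,3)}\le C_K\|g\|$.

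Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,-5/2]$ and to $1$ on $[-2,\infty)$. Then
\[
\int\vartheta v\,\mathcal Du=\int u\,\mathcal D^*(\vartheta v)=\|g\|^2+u_-\int_{-5/2}^{-2}\mathcal D^*(\vartheta v).
\]
With \eqref{eq:dual} and the bound on $u_-$, this gives $\|g\|^2\le C_K\|g\|\Sigma$.
\end{proof}

\begin{lemme}\label{lem:invJ}
Grant Assumption~\ref{ass:jump}. On $\Omega_T$, for all $f\in\B$ and any numbers $\delta(\ell)\in(0,1]$,
\[
\|g\|\le C_K\Big[\sum_{\ell\le\ell_2}\big|\w{\J g}\big|_\ell+\sum_{\ell>\ell_1}2^{-3\ell}\big|\w{\A_{\delta(\ell)}g}\big|_\ell+\big(2^{-\ell_1}+2^{\ell_1-\ell_2}\big)\|g\|\Big].
\]
\end{lemme}

\begin{proof}
We first show that
\begin{equation}\label{eq:tele}
\|g\|\le C\|g\circ J-g\|_{\mathbb L^2(-2,2)}\le C_K\|\J g\|_{\mathbb L^2} .
\end{equation}
The second inequality holds because $\pi\ge1/K$. For the first, assume by symmetry that $a\ge c>0$. Let $g_+$ be the affine function equal to $g$ on $[1,\infty)$, and let $u_+$ be its slope. On $[1,2]$ we have $g\circ J-g=u_+a$, which bounds $u_+$ as required. The functions $g-g_+$ and
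\[
e=(g-g_+)\circ J-(g-g_+)=g\circ J-g-u_+a
\]
vanish on $[1,\infty)$. Hence $g-g_+=-\sum_{0\le n\le3/c}e\circ J^n$ on $[-2,2]$, where $J^n$ is the $n$th iterate. Since $J'$ is bounded below, $\|g-g_+\|_{\mathbb L^2(-2,2)}\le C\|e\|_{\mathbb L^2(-2,1)}$. As $g$ has mean zero, $\|g\|\le\|g-g_+\|_{\mathbb L^2(-2,2)}+C|u_+|$. This proves \eqref{eq:tele}.

It remains to bound the levels $\ell>\ell_2$ of $\J g$. The difference $\A_\delta g-\frac12(\chi\rho g)'''$ has the form $\sum_{n\le2}v_ng^{(n)}$, with $v_n$ supported in $(-3,3)$ and $\|v_n\|_{C^n}\le C_K$. By \eqref{eq:ibp}, for $\ell\ge1$,
\begin{equation}\label{eq:high}
\big|\w{\chi\rho g}\big|_\ell\le C2^{-3\ell}\big|\w{\A_{\delta(\ell)}g}\big|_\ell+C_K2^{-\ell}\|g\| .
\end{equation}
Split the Fourier series of $\chi\rho g$ as $v_{\rm lo}+v_{\rm hi}$, where $v_{\rm lo}$ contains the levels $\ell\le\ell_1$. Take $\vartheta\in C_c^\infty(-5/2,5/2)$ equal to $1$ on $[-2,2]$. Then $g=g_1+g_2$, where
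\[
g_1=(1-\vartheta)g+\vartheta v_{\rm lo}/\rho,\qquad g_2=\vartheta v_{\rm hi}/\rho .
\]
On $[-3-\|a\|_\infty,3+\|a\|_\infty]$, the $H^1$ norm of $g_1$ is at most $C_K2^{\ell_1}\|g\|$. Hence $\|\J g_1\|_{H^1}\le C_K2^{\ell_1}\|g\|$. Also $\|\J g_2\|_{\mathbb L^2}\le C_K\sum_{\ell>\ell_1}|\w{\chi\rho g}|_\ell$. So the part of $\J g$ at levels $\ell>\ell_2$ has $\mathbb L^2$ norm at most
\[
C_K\Big(2^{\ell_1-\ell_2}\|g\|+\sum_{\ell>\ell_1}\big|\w{\chi\rho g}\big|_\ell\Big).
\]
Combine this with \eqref{eq:high} and \eqref{eq:tele}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:upper}}

Fix $\varepsilon$, and take $K$ from Lemma~\ref{lem:good}. We shall construct a random variable $\Xi$ with $\Gamma_k(b)\le\Xi$ and $\E\Xi\le C_\kappa r_{k,T}$ such that, on $\Omega_T$ and for all $f\in\B$,
\begin{equation}\label{eq:master}
\|g\|\le C_K\big(\Gamma_k(f)+\Xi+2^{-s\ell_*}\big)+C_K\big(\kappa+o(1)\big)\|g\| .
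\end{equation}
Here $C_K$ does not depend on $\kappa$. The term $o(1)$ is deterministic and tends to zero as $T\to\infty$ for fixed $\kappa$, uniformly over $\B$ and $\I$.

This suffices. Choose $\kappa$ with $C_K\kappa\le1/4$, so that the last term of \eqref{eq:master} is absorbed for $T$ large. Take $f=\w b_k$, for which $\Gamma_k(f)\le\Xi+1/T$. Since $2^{-s\ell_*}+1/T\le Cr_{k,T}$, Markov's inequality for $\Xi$ gives the theorem.

On $\Omega_T$ we have $\|\A_\delta g\|_{C^{s-3}}\le C_K$. Jackson's inequality then gives, for any $\delta\le1$,
\begin{equation}\label{eq:tail}
\sum_{\ell>\ell_*}2^{-3\ell}\big|\w{\A_\delta g}\big|_\ell\le C_K2^{-s\ell_*} .
\end{equation}
The definition of $\delta_\ell$ gives
\begin{equation}\label{eq:sums}
\sum_{\ell\le\ell_*}4^\ell\delta_\ell\le2\kappa,\qquad
\sum_{\ell\le\ell_*}\frac{2^{-5\ell/2}}{(T\delta_\ell^3)^{1/2}}=\sum_{\ell\le\ell_*}\frac{2^{\ell/2}(1+\ell_*-\ell)^3}{(\kappa^3T)^{1/2}}\le C_\kappa T^{-\frac s{2s+1}} .
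\end{equation}

\paragraph{Case (i).}
Let $\Xi=\sum_{\ell\le\ell_*}2^{-3\ell}U_{\ell,\delta_\ell\wedge\delta_*}$. Lemma~\ref{lem:Q} with $f=b$ gives $\Gamma_0(b)\le\Xi$. By \eqref{eq:sums} and $\gamma>1/2$,
\[
\E\Xi\le C_\kappa T^{-\frac s{2s+1}}+C(T\delta_*^3)^{-1/2}+C\delta_*^{2\gamma-1}\le C_\kappa r_{0,T} .
\]
On $\Omega_T$, Lemma~\ref{lem:Q} and \eqref{eq:sums} yield
\[
\sum_{\ell\le\ell_*}2^{-3\ell}\big|\w{\A_{\delta_\ell\wedge\delta_*}g}\big|_\ell\le\Gamma_0(f)+\Xi+C_K(\kappa+\delta_*^{1/2})\|g\| .
\]
We now replace $\A_{\delta_\ell\wedge\delta_*}$ by $\A_{\delta_*}$. The two differ only in the coefficient of $g''$. By \eqref{eq:ibp}, the cost at level $\ell$ is at most $C_K2^{-\ell}\|g\|$. It arises only when $\delta_\ell<\delta_*$, and then $2^{-\ell}\le(1+\ell_*)(\delta_*/\kappa)^{1/2}=o(1)$. So the total cost is $o(1)\|g\|$. Lemma~\ref{lem:invA} and \eqref{eq:tail} give \eqref{eq:master}.

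\paragraph{Case (ii).}
Let $\Xi=\sum_{\ell\le\ell_2}V_{\ell,h_\ell}+\sum_{\ell_1<\ell\le\ell_*}2^{-3\ell}U_{\ell,\delta_\ell}$. Since $\mu<6/5$, we have $h_\ell^{1/2}2^\ell\le1$ for $\ell\le\ell_2$, and
\begin{equation}\label{eq:hsmall}
\sum_{\ell\le\ell_2}h_\ell^{1/2}2^\ell\le Ch_*^{1/2}2^{8\ell_2/5}\le Ch_*^{1/50} .
\end{equation}
Lemmas~\ref{lem:Q} and \ref{lem:R} with $f=b$ give $\Gamma_1(b)\le\Xi$. We have $h_\ell^\gamma\le h_\ell^\beta$, $\mu>1$ and $\mu\beta<\nu$. Therefore
\[
\sum_{\ell\le\ell_2}\E V_{\ell,h_\ell}\le C\sum_{\ell\ge0}\Big((Th_*)^{-1/2}2^{(1-\mu)\ell/2}+h_*^\beta2^{(\mu\beta-\nu)\ell}\Big)\le Ch_*^\beta\le Cr_{1,T} .
\]
For the terms $U_{\ell,\delta_\ell}$, the stochastic part is bounded by \eqref{eq:sums}. For the bias, use $\delta_\ell^{2\gamma-1}\le2^{-4\gamma\ell}/\delta_\ell$:
\[
\sum_{\ell_1<\ell\le\ell_*}2^{-5\ell/2}\delta_\ell^{2\gamma-1}\le C_\kappa(1+\ell_*)^22^{-(4\gamma+1/2)\ell_1}\le C_\kappa(\log T)^2h_*^{\gamma+1/8}=o(h_*^\beta).
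\]
Thus $\E\Xi\le C_\kappa r_{1,T}$.

Apply Lemma~\ref{lem:invJ} with $\delta(\ell)=\delta_\ell$ for $\ell\le\ell_*$ and $\delta(\ell)=1$ for $\ell>\ell_*$. Bound its first sum by Lemma~\ref{lem:R} and \eqref{eq:hsmall}. Bound its second sum by Lemma~\ref{lem:Q}, \eqref{eq:tail} and \eqref{eq:sums}. Both $\ell_1$ and $\ell_2-\ell_1$ tend to infinity, so we obtain \eqref{eq:master}. \qed

\subsection{Proof of Proposition \ref{prop:discrete}}

For $T$ large, the windows used at level $\ell$ satisfy $T^{-1/2}\le\delta\le4^{-\ell}$ and $T^{-1}\le h\le4^{-\ell}$. A term of either version of $Q_j^\delta$ vanishes unless $t\in\Tq$ and $|X_t|\wedge|X_t^\Delta|\le3$. On this event, Gronwall's lemma shows that $X_u-X_u^\Delta$ has $\mathbb L^2$ norm at most $C\sqrt\Delta$, for $u\in[t,t+\delta]$. The supremum over $f$ of the change in $\zeta_{t,\delta}(f)$ is then at most $C\sqrt{\Delta/\delta}$ in $\mathbb L^2$. Also $\sup_f|\zeta_{t,\delta}(f)|$ is bounded in $\mathbb L^4$ on this event, and $|w_j'|\le C\delta^{-1/2}$ for $j\in B_\ell$. So the largest change in $Q_j^\delta(f)$, over $f\in\B$ and $j\in B_\ell$, has expectation at most
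\[
C\delta^{-5/2}\sqrt\Delta\le C(T\delta^3)^{-1/2}.
\]

For $R_j^h$, recall that $\varphi$ vanishes near $0$, and note that $\Delta/h\to0$. So for $T$ large, no sampling interval that meets the support of $\varphi((\cdot-\tau)/h)$ contains $\tau$. We argue as above, in $\mathbb L^2$ given $\F_0$. Uniformly in $f$, the variable $D_{\tau,h}(f)$ has size at most $C\Lambda_\tau h^{-1/2}$ and changes by at most $C\Lambda_\tau\sqrt\Delta/h$. Since $|w_j'|\le Ch^{-1/2}$, the largest change in $R_j^h(f)$ has expectation at most $C\sqrt\Delta/h\le C(Th)^{-1/2}$.

These errors can be added to $U_{\ell,\delta}$ and $V_{\ell,h}$ without changing the bounds on their expectations. The proof of Theorem~\ref{theo:upper} then applies as it stands. \qed

\subsection{Proof of Theorem \ref{theo:lower}}

It suffices to prove the bound for each of the two terms of $r_{k,T}$. Below, $c_0>0$ is a small constant.

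\paragraph{The term $T^{-s/(2s+1)}$.}
This is the classical argument. Take $I=0$, $X_0=0$ and $m=\lceil T^{1/(2s+1)}\rceil$. For $z\in\{0,1\}^m$, let
\[
b_z(x)=-x+c_0m^{-s}\sum_{i=0}^{m-1}z_i\psi(mx-i).
\]
These drifts are in $\B$ for $c_0$ small. By the Varshamov--Gilbert bound, at least $2^{m/8}$ of them, including $b_0$, are at mutual distance at least $cc_0m^{-s}$. By Girsanov's theorem, the Kullback divergence of each of their laws from the law under $b_0$ is at most $\frac T2\|b_z-b_0\|_\infty^2\le Cc_0^2m$. Fano's method \cite[Lemma 2.9 and Theorem 2.5]{Tsy} gives the bound for $c_0$ small.

\paragraph{An input that hides a change of slope.}
Let $0<\epsilon\le1$, $\theta=\sqrt{1+\epsilon}$ and $1\le\lambda\le\infty$. The drifts $-x$ and $-\theta x$ belong to $\B$ and are at distance at least $c\epsilon$. Spectral densities are taken with respect to $dy/2\pi$.

Let $I^G$ be a centered stationary Gaussian process, independent of $(W,N)$, with spectral density $\epsilon\one_{|y|\le\lambda}/(1+y^2)$. Let $Y^0$ and $Y^1$ be the stationary solutions of
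\[
dY^0_t=-Y^0_tdt+dW_t,\qquad dY^1_t=(-\theta Y^1_t+I^G_t)dt+dW_t .
\]
The triple $(Y_0^0,Y^1_0,I^G)$ is independent of $(W_t)_{t\ge0}$. The spectral density of $Y^0$ is $1/(1+y^2)$. That of $Y^1$ is
\[
\frac{1+\epsilon\one_{|y|\le\lambda}/(1+y^2)}{\theta^2+y^2}=\frac{1-q(y)}{1+y^2},\qquad q(y)=\frac{\epsilon\one_{|y|>\lambda}}{\theta^2+y^2}\le\frac12 .
\]
In particular $\E|Y^0_0|\le1$ and $\E|Y^1_0|\le1$.

We now compare the two laws on $[0,T]$. Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\mathbb L^2(0,T)$. Observing a path $Y$ is equivalent to observing $\sqrt2\,Y_0$ and the variables $\int_0^Te_n(t)(dY_t+Y_tdt)$. For $Y^0$, these variables are independent standard Gaussians. Their spectral representations $(v_n)_{n\ge0}$ with respect to $W$ are orthonormal in $\mathbb L^2(dy/2\pi)$. For $n\ge1$, $v_n$ is the Fourier transform of $e_n$, so $\sum_{n\ge1}|v_n(y)|^2=T$.

For $Y^1$, the covariance matrix of the same variables is $\mathrm{Id}-S$, where $S_{n,n'}=\langle qv_n,v_{n'}\rangle$. The eigenvalues of $S$ lie in $[0,1/2]$, where $-x-\log(1-x)\le x^2$. The Kullback divergence between the laws of $Y^1$ and $Y^0$ is therefore at most
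\begin{equation}\label{eq:KL}
\|S\|_{\rm HS}^2\le\sum_{n\ge0}\|qv_n\|^2\le\epsilon^2+\frac T{2\pi}\int q^2\le\epsilon^2\big(1+T\lambda^{-3}\big).
\end{equation}

Next we check the regularity of $I^G$. On an interval of length $2\delta$, the function $u\mapsto e^{iyu}$ is within $C(1\wedge\delta|y|)^{\lfloor\gamma\rfloor+1}\le C(\delta|y|)^\gamma$ of a polynomial of degree at most $\lfloor\gamma\rfloor$. The spectral representation of $I^G$ then gives
\begin{equation}\label{eq:regG}
\E[\omega(t,\delta)^2]\le C\delta^{2\gamma}\,\epsilon\int_0^\lambda\frac{y^{2\gamma}}{1+y^2}dy .
\end{equation}
By independence, the same bound holds for the second term of \eqref{eq:reg}. Also $\E[(I_t^G)^4]\le C\epsilon^2$.

\paragraph{The case $a=0$.}
The process $Y^0$ solves \eqref{eq:model} with drift $-x$ and input $0$. The process $Y^1$ solves it with drift $-\theta x$ and input $I^G$. Both are independent of $N$.

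If $\gamma>1/2$, take $\lambda=T^{1/(4\gamma+1)}$ and $\epsilon=c_0\lambda^{1-2\gamma}$. By \eqref{eq:regG}, the input is admissible for $c_0$ small. The bound \eqref{eq:KL} is at most $2c_0^2$. By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$ for $c_0$ small. Le Cam's two-point argument \cite[Theorem 2.2]{Tsy} gives the term $T^{-(2\gamma-1)/(4\gamma+1)}$.

If $\gamma\le1/2$, take $\lambda=\infty$ and $\epsilon=c_0$. Then $I^G$ is an Ornstein--Uhlenbeck process, so $\E[\omega(t,\delta)^2]\le Cc_0\delta$ and the input is admissible. Since $q=0$, the two laws are equal.

\paragraph{The case $a\ne0$.}
The input must now also hide the change in the response to each jump. Take
\[
h=T^{-1/(2\gamma+1)},\qquad\epsilon=c_0h^\gamma,\qquad\lambda=T^{1/(4\gamma+1)} .
\]
Since $\gamma/(2\gamma+1)>(2\gamma-1)_+/(4\gamma+1)$, the factor that multiplies $\delta^{2\gamma}$ in \eqref{eq:regG} tends to zero. Since $1/(2\gamma+1)<3/(4\gamma+1)$, the bound \eqref{eq:KL} also tends to zero.

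Let $Z_t=a\int_{(0,t]}e^{-(t-u)}dN_u$. Then $Y^0+Z$ solves \eqref{eq:model} with drift $-x$ and input $0$. The process $Y^1+Z$ solves it with drift $-\theta x$ and input $I'=I^G+(\theta-1)Z$. By \eqref{eq:KL}, the total variation distance between the two laws of $(X,N)$ tends to zero. However, $I'$ jumps at the points of $N$ and is not admissible.

To smooth it, take a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\[
I_t=I^G_t+\int_{(0,\infty)}\phi(t-u)\,dN_u,\qquad\phi(v)=(\theta-1)\,a\,e^{-v}\vartheta(v/h).
\]
For $n\le\lfloor\gamma\rfloor+1$ we have $|\phi^{(n)}(v)|\le C\epsilon h^{-n}e^{-v}\one_{v\ge0}$. Use the Taylor polynomial if $\delta\le h$, and the zero polynomial otherwise. The second term of $I$ then satisfies
\[
\omega(t,\delta)\le C\epsilon\Big(\frac\delta h\Big)^\gamma\int_{(0,t+1]}e^{-(t-u)}dN_u=Cc_0\delta^\gamma\int_{(0,t+1]}e^{-(t-u)}dN_u .
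\]
The modulus $\omega$ is subadditive in the input. By the fourth moment bound of Assumption~\ref{ass:N}, the law of $(Y_0^1,I,N)$ belongs to $\I$ for $c_0$ small and $T$ large.

Finally, $|I_t-I'_t|\le C\epsilon N([t-h,t])$. Keep the drift $-\theta x$ and the initial value $Y^1_0$, and replace $I'$ by $I$. By Girsanov's theorem given $\F_0$, the Kullback divergence between the two laws of $(X,N)$ is at most
\[
\frac12\E\int_0^T(I_t-I_t')^2dt\le CT\epsilon^2h=Cc_0^2 .
\]
For $c_0$ small and $T$ large, the admissible models $(-x,0)$ and $(-\theta x,I)$ are thus within $1/2$ in total variation. Their drifts are at distance at least $cc_0T^{-\gamma/(2\gamma+1)}$. The two-point argument completes the proof. \qed

\end{document}
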